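\documentclass[a4paper,11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amssymb, amsthm, amsmath}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\p}{\mathbb{P}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diam}{diam}
\newcommand{\C}{\mathbb{C}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\1}{\mathbf{1}}

\title{Logarithmic right tail asymptotics for weighted branching processes with bounded offspring and uniformly contracting weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider the martingale limit $W$ of a weighted branching process with weights $T_1,\dots,T_d\in[0,\rho]$, where $\rho<1$ and $\sum T_i$ is nonconstant with mean $1$. With no other assumption on the law of the weights, we prove
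\[
-\log\p(W>x)\sim H(x\ell(x))\,\Psi(x),\qquad x\to\infty,
\]
where $\Psi$ is an explicit regularly varying function, $\ell$ is slowly varying and $H$ is multiplicatively periodic. The function $H$ is constant unless certain \emph{extremal} weights are lattice, and it can oscillate even when the weights have a density. The Galton-Watson case is due to Harris and to Biggins and Bingham. We also give nonasymptotic bounds that are uniform over all laws with given $d$ and $\rho$. The asymptotics extend to complex weights in the $L^2$ regime and, under an integral condition, to weights whose modulus can approach $1$. We deduce the logarithmic tail of the limit law of large $m$-ary search trees, and the exact Hausdorff gauge of random recursive fractals with boundedly many pieces and ratios bounded away from $0$ and $1$.
\end{abstract}

\section{Introduction}

Consider a random vector of weights $T=(T_1,\dots,T_d)$, with $d\ge2$. Attach an independent copy of $T$ to each vertex of the $d$-ary tree, let $L_v$ be the product of the weights along the path from the root to $v$, and set
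\[
W_n=\sum_{|v|=n}L_v .
\]
The weights may vanish and may depend on each other. Nonnegative weights are the main case, but we allow complex ones. Writing $S(a)=\sum_i|T_i|^a$, we assume throughout that
\begin{equation}\label{eq:standing}
\max_i|T_i|<1\ \text{a.s.},\quad \E\sum_iT_i=1,\quad \p\Big(\sum_iT_i=1\Big)<1,\quad \E S(2)<1 .
\end{equation}
The last condition is automatic for nonnegative weights. The martingale $W_n$ then converges a.s. and in $L^2$ to a nonconstant limit $W$. This limit is a fixed point of the smoothing transform: $W=\sum_iT_iW^{i}$, where the $W^i$ are independent copies of $W$, independent of $T$. Mandelbrot's cascades correspond to i.i.d. weights. A Galton-Watson process with mean $m>1$ and offspring number $\xi\le d$ corresponds to $T_i=\1_{\{i\le \xi\}}/m$. Define
\[
\gamma=\inf\{a\ge1: S(a)\le1\text{ a.s.}\}\in(1,\infty],\qquad \gamma'=\frac{\gamma}{\gamma-1}\quad\text{if }\gamma<\infty.
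\]

In the Galton-Watson case, Harris~\cite{Ha} showed that $\log\E e^{\theta W}$ is equivalent to $\theta^\gamma$ times a multiplicatively periodic function. Biggins and Bingham~\cite{BB} deduced
\begin{equation}\label{eq:BB}
-\log\p(W>x)\sim H(x)\,x^{\gamma'},
\end{equation}
with $H$ positive and multiplicatively periodic, and Fleischmann and Wachtel~\cite[Remark 3]{FW} found the prefactor. Fernley and Jacob~\cite{FJ} proved an exponential bound that is uniform over the offspring laws with given $m$ and $d$, and asked for uniform bounds closer to these asymptotics.

For general weights, sharp results mostly concern heavy tails. When the weights can exceed $1$, the tail is typically equivalent to a power of $x$, see Guivarc'h~\cite{Gu} and Liu~\cite{Li00}. Less is known in the regime of Harris. Kahane and Peyri\`ere~\cite{KP} found the growth exponent of the moments of a cascade. Graf, Mauldin and Williams~\cite{GMW} and Liu~\cite{Li96}, whose works are the closest to ours, identified the exponent $\gamma'$ for nonnegative weights. They also gave conditions under which $\E\exp(aW^{\gamma'})$ is finite for small $a$ and infinite for large $a$. Alsmeyer and Dyszewski~\cite{AD} studied exponential moments and Poissonian tails for the nonhomogeneous equation. We know of no asymptotic equivalent in the regime of Harris, apart from~\eqref{eq:BB} and from solvable examples such as the elephant random walk~\cite{GLRS}.
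\bigskip

Our aim is to find the general form of~\eqref{eq:BB}. A Galton-Watson process becomes very large by giving the maximal number of children to its first generations. In general this role is played by the \emph{extremal vectors}, by which we mean the points $t$ of the support of $T$ with $\sum_i|t_i|^\gamma=1$ and $\max_i|t_i|<1$. Let $G$ be the closed subgroup of $\C^*$ generated by their nonzero coordinates. We call the weights \emph{extremally nonlattice} if $\{|u|:u\in G\}$ is dense in $(0,\infty)$.

Two new difficulties appear. Many extremal vectors may compete, and approaching them may be so unlikely that $x^{\gamma'}$ is no longer the right order. Both are accounted for by the following quantity. For $p>0$, let $\gamma_p>1$ be the unique solution of
\begin{equation}\label{eq:gammap}
\E\exp\big\{p\,(S(\gamma_p)-1)\big\}=1 .
\end{equation}
It is continuous and nondecreasing in $p$, with limit $\gamma$. For $p\ge1$, put
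\[
Q(p)=\exp\int_1^p\Big(1-\frac1{\gamma_q}\Big)\frac{\mathrm dq}q,
\]
and let $\Psi$ be the inverse function of $Q$. If $\gamma<\infty$, then $\Psi$ is regularly varying with index $\gamma'$. Finally, for a bounded random variable $D\ge0$, write
\[
\cI(D)=\int_0^\infty\log^+\log\frac1{\p(D\le\delta)}\dd\delta .
\]
We work under either of the following assumptions.
\begin{itemize}
\item[(A)] There is $\rho<1$ such that $\max_i|T_i|\le\rho$ a.s.
\item[(B)] We have $\gamma<\infty$, and $\cI(\max_i|T_i-t_i|)<\infty$ for some extremal vector $t$.
\end{itemize}
Under (A) we have $\gamma\le\log d/\log(1/\rho)$, and extremal vectors exist by compactness. Note that (A) asks for no regularity of the law of $T$.

\begin{theorem}\label{thm:main}
Assume~\eqref{eq:standing}. Under {\rm(A)}, there are a continuous function $H>0$ and a slowly varying function $\ell$ such that, as $x\to\infty$,
\begin{equation}\label{eq:mainA}
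-\log\p(|W|>x)\sim H(x\ell(x))\,\Psi(x).
\end{equation}
Under {\rm(B)}, there is a continuous function $H>0$ such that
\begin{equation}\label{eq:mainB}
-\log\p(|W|>x)\sim H(x)\,x^{\gamma'} .
\end{equation}
In both cases $H(|u|^{\gamma-1}x)=H(x)$ for all $u\in G$ and $x>0$. In particular $H$ is multiplicatively periodic, and it is constant if the weights are extremally nonlattice.
\end{theorem}

The proof also gives the analogue of Harris' theorem for the Laplace transform, and a large deviation principle (Lemmas~\ref{lem:harris} and~\ref{lem:ldp}). The same function $Q$ provides bounds that are uniform in the sense of~\cite{FJ}.

\begin{theorem}\label{thm:univ}
For $d\ge2$ and $\rho<1$ there is $C=C(d,\rho)$ such that, for all weights in $[0,\rho]$ satisfying~\eqref{eq:standing},
\begin{align*}
\p\big(\sup\nolimits_nW_n\ge C\,Q(p)\big)&\le e^{-p}\qquad\text{for all } p\ge1,\\
\p\big(W\ge Q(p)/C\big)&\ge e^{-p}\qquad\text{for all } p\ge C .
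\end{align*}
\end{theorem}

We give three consequences. The first says exactly when the order in~\eqref{eq:BB} persists. The sufficient conditions of~\cite{GMW,Li96} are of a similar nature.

\begin{corollary}\label{cor:test}
Assume~\eqref{eq:standing} and {\rm(A)}. If $\cI(1-S(\gamma))=\infty$, then the ratio $-x^{-\gamma'}\log\p(|W|>x)$ tends to infinity. Otherwise it stays between two positive constants for large $x$, and it converges if the weights are extremally nonlattice.
\end{corollary}

The second concerns random $m$-ary search trees with $m\ge27$. The fluctuations of their size are described by a multiple of the complex variable $W$ below, where $\lambda$ is a root with second largest real part~\cite{CP,FK}. This variable is known to have a density and some exponential moments~\cite{CLP}.

\begin{corollary}\label{cor:mary}
Let $V_1,\dots,V_m$ be the spacings of $m-1$ independent uniform points in $[0,1]$. Let $\lambda$ solve $(\lambda+1)\cdots(\lambda+m-1)=m!$, with $\sigma=\re\lambda\in(1/2,1)$, and let $T_i=V_i^\lambda$. Then, for some $c\in(0,\infty)$,
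\[
-\log\p(|W|>x)\sim c\,x^{1/(1-\sigma)} .
\]
\end{corollary}

For the third, let $J\subset\mathbb R^k$ be compact, with nonempty interior and diameter $1$. A random recursive construction is a family of random sets $J_v$, indexed by the $d$-ary tree, each of them empty or similar to $J$, with $J$ at the root. The sets $J_{v1},\dots,J_{vd}$ lie in $J_v$ and have disjoint interiors. Moreover $\diam J_{vi}=R_{v,i}\diam J_v$, where the vectors $R_v$ are independent copies of a vector $R$. We assume that the mean number of nonzero $R_i$ exceeds $1$, and define $\alpha>0$ by $\E\sum_iR_i^\alpha=1$. Graf, Mauldin and Williams~\cite{GMW} proved, under additional conditions on the law of $R$, that $K=\bigcap_n\bigcup_{|v|=n}J_v$ has exact Hausdorff gauge $r^\alpha(\log\log(1/r))^{1/\gamma'}$, where $\gamma'$ is computed from $T_i=R_i^\alpha$.

\begin{corollary}\label{cor:haus}
Suppose that the $R_i$ take values in $\{0\}\cup[r_-,r_+]$ with $0<r_-\le r_+<1$, and that $\sum_iR_i^\alpha$ is nonconstant. Let $T_i=R_i^\alpha$ and
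\[
\phi(r)=r^\alpha\,Q\big(\log\log(1/r)\big).
\]
Then $0<\mathcal H^\phi(K)<\infty$ a.s. on $\{K\ne\emptyset\}$. The gauge $r^\alpha(\log\log(1/r))^{1/\gamma'}$ has this property if and only if $\cI(1-S(\gamma))<\infty$.
\end{corollary}

\begin{remark}\label{rem:osc}
For power tails, oscillations are ruled out as soon as the law of the weights is nonlattice. Here this is not enough. If the $T_i$ are independent and uniform on $[0,2/d]$ with $d$ large, then {\rm(B)} holds and the function $H$ in~\eqref{eq:mainB} is not constant. This is proved at the end of Section~\ref{sec:other}.
\end{remark}

\begin{remark}
Our asymptotics are logarithmic, and we have no closed formula for $H$ or $\ell$. We do not treat weights whose modulus approaches $1$ when {\rm(B)} fails. The dependence of $C$ on $d$ and $\rho$ in Theorem~\ref{thm:univ} is not optimised.
\end{remark}

\section{Proof of Theorem~\ref{thm:main}}

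For $\theta\in\C$, let $\varphi(\theta)=\log\E e^{\re(\theta W)}$. The fixed point equation reads
\begin{equation}\label{eq:func}
\varphi(\theta)=\log\E\exp\sum_i\varphi(T_i\theta).
\end{equation}
The idea is as follows. If $\varphi(\theta)=p$ and $\varphi$ looks locally like a power with exponent $a$, then~\eqref{eq:func} becomes $e^p=\E e^{pS(a)}$, so that $a=\gamma_p$. This is a differential equation, and its solution $\psi$ gives the order of $\varphi$. The errors made at successive scales are summable because $\gamma_p$ is monotone and bounded. For the same reason, each limit profile of $\varphi/\psi$ dominates an average of translates of any other one, which forces all the profiles to be translates of a single periodic function.

We treat the two assumptions in parallel. In case (A), we define $\psi$ and $g$ on $(0,\infty)$ by
\[
\psi^{-1}(p)=\exp\int_1^p\frac{\mathrm dq}{q\gamma_q},\qquad g(r)=\frac{r\psi'(r)}{\psi(r)}=\gamma_{\psi(r)},
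\]
and we set $\psi(0)=0$ and $\U=\C^*$. In case (B), we set $\psi(r)=r^\gamma$, $g\equiv\gamma$ and $\U=G$, and we fix $\rho\in(\max_i|t_i|,1)$ for the vector $t$ of (B). In both cases $\psi(1)=1$, and $g>1$ is nondecreasing with limit $\gamma$. Hence
\begin{equation}\label{eq:psi}
u^{g(r)}\le\frac{\psi(ur)}{\psi(r)}\le u\quad(0\le u\le1),\qquad
u\le\frac{\psi(ur)}{\psi(r)}\le u^\gamma\quad(u\ge1),
\end{equation}
and $\psi(ur)/\psi(r)\to u^\gamma$ as $r\to\infty$, locally uniformly in $u$. For a function $f$ on $\C^*$, we write $\bar f(r)$ for its average over the circle of radius $r$. The letter $C$ denotes constants that may change from line to line.

\begin{lemma}\label{lem:bounds}
There are $c_0>0$ and $C_0\ge1$ such that, for all $\theta\in\C$ and $r\ge0$,
\[
\varphi(\theta)\le1+\psi(C_0|\theta|),\qquad \bar\varphi(r)\ge\psi(c_0r)-1 .
\]
In case {\rm(A)} with nonnegative weights, $C_0$ depends only on $d$ and $\rho$, and moreover $\varphi(r)\ge\psi(r)$ for all $r\ge0$.
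\end{lemma}

Let $f(\theta)=\varphi(\theta)-\re\theta$, which is convex and nonnegative, and put
\[
F_\theta(z)=\frac{f(\theta z)}{\psi(|\theta|)},\qquad \theta\in\C^*,\ z\in\C .
\]
By Lemma~\ref{lem:bounds}, $0\le F_\theta(z)\le C(1+|z|^\gamma)$ for $|\theta|\ge1$. These convex functions are therefore relatively compact for locally uniform convergence. We write each limit along a sequence $\theta_j\in\U$ with $|\theta_j|\to\infty$ in the form $|z|^\gamma h(z)$, and we let $\Omega$ be the set of these \emph{profiles} $h$. By Lemma~\ref{lem:bounds} again, each profile is a continuous function from $\C^*$ to $[0,C_0^\gamma]$ and is not identically zero. If the sequence $(\theta_j)$ gives the profile $h$, then
\begin{equation}\label{eq:shift}
F_{u\theta_j}(z)=\frac{\psi(|\theta_j|)}{\psi(|u\theta_j|)}\,F_{\theta_j}(uz)\longrightarrow|z|^\gamma h(uz),
\end{equation}
locally uniformly in $(u,z)\in\C^*\times\C$. In particular $h(u\,\cdot)\in\Omega$ for all $u\in\U$.

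\begin{lemma}\label{lem:dom}
For any $h_1,h_2\in\Omega$, there is a random variable $U\in\U$, with $|U|\le1$ and $\p(|U|<x)\le dx/(1-\rho)$ for all $x>0$, such that
\begin{equation}\label{eq:dom}
h_1(z)\ge\E h_2(Uz),\qquad z\in\C^* .
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:harris}
There are a $G$-invariant profile $h$ and a function $\omega:[1,\infty)\to\C^*$, with $\omega(ur)/\omega(r)\to1$ as $r\to\infty$ locally uniformly in $u>0$, such that
\[
\varphi(\theta)=\psi(|\theta|)\,\big(h(\theta\,\omega(|\theta|))+o(1)\big),\qquad|\theta|\to\infty .
\]
In case {\rm(B)} we can take $\omega\equiv1$.
\end{lemma}

We write $F^*(y)=\sup_z\{\re(zy)-F(z)\}$ for the Legendre transform. Note that $\C^*/G$ is compact, since $G$ contains an element of modulus less than $1$.

\begin{lemma}\label{lem:ldp}
Suppose that $|\theta_j|\to\infty$ and that $\theta_j\omega(|\theta_j|)\to u$ modulo $G$. Put $p_j=\psi(|\theta_j|)$ and $F(z)=|z|^\gamma h(uz)$. Then $\theta_jW/p_j$ satisfies the large deviation principle with speed $p_j$ and rate function $F^*$.
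\end{lemma}

Let us deduce Theorem~\ref{thm:main} from these lemmas. Set $\Phi(z)=|z|^\gamma h(z)$ and $\Lambda(x)=\inf_{|y|\ge x}\Phi^*(y)$ for $x>0$. The invariance of $h$ gives
\begin{equation}\label{eq:scaling}
\Phi^*(|v|^\gamma y/v)=|v|^\gamma\,\Phi^*(y),\qquad v\in G .
\end{equation}
Since $h$ is bounded, $\Phi^*(y)\ge|y|^{\gamma'}/C$. Thus $\Lambda$ is positive and left-continuous, and the infimum is attained. Since $\Phi\not\equiv0$, the function $\Phi^*$ is finite at some nonzero point, so $\Lambda$ is finite by~\eqref{eq:scaling}.

To see that $\Lambda$ is right-continuous, let $y$ attain $\Lambda(x)$. Choose $v\in G$ with large modulus and argument close to $0$, for instance a suitable power of an element of modulus larger than $1$. Then $y'=|v|^\gamma y/v$ satisfies $\re(y'/y)>1$ and $\Phi^*(y')<\infty$. For $s\in(0,1)$, the point $(1-s)y+sy'$ has modulus larger than $x$, and $\Phi^*$ is at most $\Lambda(x)+s\Phi^*(y')$ there. Hence $\Lambda$ is continuous and $\Lambda(x)=\inf_{|y|>x}\Phi^*(y)$.

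The function $H(x)=\Lambda(x)/x^{\gamma'}$ is thus continuous and positive, and by~\eqref{eq:scaling} it has the announced periods. For $F$ as in Lemma~\ref{lem:ldp} we have $F^*(y)=|u|^{-\gamma}\Phi^*(|u|^\gamma y/u)$, so that
\[
\inf_{|y|\ge1}F^*(y)=\inf_{|y|>1}F^*(y)=H(|u|^{\gamma-1}).
\]
Given $x\ge1$, define $r$ by $x=\psi(r)/r$. We apply Lemma~\ref{lem:ldp} with $\theta=r$, along every subsequence on which $r\omega(r)$ converges modulo $G$, and obtain
\[
-\log\p(|W|>x)\sim\psi(r)\,H\big(|r\omega(r)|^{\gamma-1}\big).
\]
In case (B) this is~\eqref{eq:mainB}. In case (A) we have $Q(p)=p/\psi^{-1}(p)$, so $\psi(r)=\Psi(x)$. Moreover $r$ is regularly varying in $x$ with index $1/(\gamma-1)$, so $\ell(x)=|r\omega(r)|^{\gamma-1}/x$ is slowly varying. This gives~\eqref{eq:mainA}.
\medskip

It remains to prove the lemmas. We shall use two elementary facts. First,
\begin{equation}\label{eq:lip}
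0\le S(a)-S(b)\le d\,(b-a),\qquad1\le a\le b .
\end{equation}
Second, let $\delta_D(p)=\inf\{\delta:\p(D\le\delta)\ge e^{-p}\}$. By the definition and Fubini's theorem,
\begin{equation}\label{eq:quantile}
\p(D<\delta_D(p))\le e^{-p}\le\p(D\le\delta_D(p)),\qquad\int_1^\infty\delta_D(p)\frac{\mathrm dp}p=\cI(D).
\end{equation}
In case (B) we write $\delta(p)$ for $\delta_D(p)$ with $D=\max_i|T_i-t_i|$.

\begin{proof}[Proof of Lemma~\ref{lem:bounds}]
For a function $b$ on $[0,\infty)$, let
\[
\cS b(r)=\log\E\exp\sum_ib(|T_i|r).
\]
Let $\varphi_n(\theta)=\log\E e^{\re(\theta W_n)}$ and $M_n(r)=\max_{|\theta|\le r}\varphi_n(\theta)$. Jensen's inequality and the branching property give $M_n\le M_{n+1}\le\cS M_n$. By Fatou's lemma, the upper bound follows from a bound on $M_n$ that is uniform in $n$.

\emph{Small arguments.} This step is a classical induction, see R\"osler~\cite{Ro}. Put $r_*=(1-\E S(2))/(2d^2)$. We claim that $\varphi_n(\theta)\le\re\theta+|\theta|^2/r_*$ for $|\theta|\le r_*$. This holds for $n=0$. If it holds for $n$, then $\varphi_{n+1}(\theta)\le\log\E e^X$, where
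\[
X=\re\Big(\theta\sum_iT_i\Big)+\frac{|\theta|^2}{r_*}S(2)\in\big[-d|\theta|,2d|\theta|\big].
\]
Hoeffding's lemma gives $\log\E e^X\le\E X+\frac98d^2|\theta|^2\le\re\theta+|\theta|^2/r_*$, which proves the claim. In particular $M_n(r_*)\le1$.

\emph{Upper bound in case {\rm(A)}.} For $0<u\le1$, we have $\psi(ux)/\psi(x)=u^{g(x)}e^{A}$ with $A=\int_{ux}^x(g(x)-g(s))\dd s/s$. Using~\eqref{eq:psi} and $1-e^{-A}\le A$, we get
\[
\frac{\psi(ux)}{\psi(x)}-u^{g(x)}\le uA\le\frac1x\int_0^x(g(x)-g(s))\dd s=\frac1x\int_0^xs\dd g(s).
\]
Let $\eta(x)=x^{-1}\big(1+\int_0^xs\dd g(s)\big)$. By~\eqref{eq:gammap} with $p=\psi(x)\ge x$,
\begin{equation}\label{eq:super}
\cS(1+\psi)(x)\le(1+d\,\eta(x))\,\psi(x),\qquad x\ge1 .
\end{equation}
Let $r_k=r_*\rho^{-k}$ and $a_0=1/r_*$, and define recursively
\[
x_k=a_kr_k,\qquad\eta_k=\sup_{[x_k,x_k/\rho]}\eta,\qquad a_{k+1}=(1+d\,\eta_k)\,a_k .
\]
Then $M_n(r)\le1+\psi(a_kr)$ for $r\le r_k$. Indeed, this holds for $k=0$. If it holds for $k$ and $r\in(r_k,r_{k+1}]$, then all the $|T_i|r$ are at most $r_k$. So~\eqref{eq:super} and~\eqref{eq:psi} give
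\[
M_n(r)\le\cS M_n(r)\le(1+d\,\eta_k)\,\psi(a_kr)\le\psi(a_{k+1}r).
\]
Since $x\eta(x)$ is nondecreasing, $\rho(1-\rho)\eta_k$ is at most the integral of $\eta(x)/x$ over $[x_k/\rho,x_k/\rho^2]$. These intervals do not overlap, and $\int_1^\infty\eta(x)\dd x/x\le\gamma$ by Fubini's theorem. Therefore
\[
\sup_ka_k\le C_0:=\frac1{r_*}\exp\frac{d\gamma}{\rho(1-\rho)} .
\]
For nonnegative weights, $\E S(2)\le\rho$ and $\gamma\le\log d/\log(1/\rho)$, so $C_0$ is bounded in terms of $d$ and $\rho$.

\emph{Upper bound in case {\rm(B)}.} For nonnegative weights, such a bound goes back to~\cite{GMW}. Let $b(x)=\max(1,x-d-1)$ and $\Delta(x)=\sum_ib(|T_i|^\gamma x)-b(x)$. Since $S(\gamma)\le1$, we have $\Delta(x)\le d$. If at least two weights are nonzero, then $\Delta(x)\le-1$ for large $x$. Otherwise $\Delta(x)\to-\infty$, because $\max_i|T_i|<1$. By Fatou's lemma, there is $x_*$ such that $\E e^{\Delta(x)}\le1$ for $x\ge x_*$.

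Take $C_0\ge d+2$ with $(C_0r_*)^\gamma\ge x_*$. Then $M_0(r)=r\le b((C_0r)^\gamma)$, and by induction $M_n(r)\le b((C_0r)^\gamma)$ for all $n$. Here we use $M_{n+1}\le1$ on $[0,r_*]$, and $M_{n+1}\le\cS M_n$ on $[r_*,\infty)$.

\emph{Lower bounds.} In case (A), \eqref{eq:gammap} and~\eqref{eq:psi} give $\cS\psi\ge\psi$. For nonnegative weights, $\varphi=\cS\varphi$ on $[0,\infty)$ and $\varphi(r)\ge r\ge\psi(r)$ on $[0,1]$. By induction, $\varphi\ge\psi$ on each interval $[0,\rho^{-k}]$.

In general, averaging~\eqref{eq:func} over a circle and using the convexity of $X\mapsto\log\E e^X$, we get $\bar\varphi\ge\cS\bar\varphi\ge\cS_\rho\bar\varphi$. Here $\cS_\rho$ is defined like $\cS$, with the expectation restricted to $\{\max_i|T_i|\le\rho\}$. For large $x$ we have
\begin{equation}\label{eq:sub}
\cS_\rho(\psi-1)(x)\ge(1-\beta(x))\,\psi(x),
\end{equation}
where $\beta$ is nonincreasing and $\int^\infty\beta(x)\dd x/x<\infty$. In case (A), take $\beta(x)=d/x$. In case (B), restrict further to $\{\max_i|T_i-t_i|\le\delta(x)\}$ and use~\eqref{eq:quantile}, which allows $\beta(x)=d\gamma\,\delta(x)+(d+1)x^{1-\gamma}$.

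We now repeat the induction on scales, with new sequences. Fix $x_0\ge1$ such that~\eqref{eq:sub} holds on $[x_0,\infty)$ and $1-\beta(x_0)\ge\sqrt\rho$. Since $W$ is nonconstant, $\bar\varphi(1)>0$. By convexity, $\bar\varphi\ge0$ and $\bar\varphi(r)\ge r\bar\varphi(1)$ for $r\ge1$. So if $r_0$ is large and $a_0=x_0/r_0$, then
\[
\psi(a_0r)\le\psi(x_0)\,r/r_0\le1+\bar\varphi(r),\qquad r\le r_0 .
\]
Put $r_k=r_0\rho^{-k}$, $x_k=a_kr_k$ and $a_{k+1}=(1-\beta(x_k))a_k$. Then $x_{k+1}\ge x_k/\sqrt\rho$, so $c_0=\inf_ka_k>0$. If $\bar\varphi(r)\ge\psi(a_kr)-1$ on $[0,r_k]$, then~\eqref{eq:sub} and~\eqref{eq:psi} give $\bar\varphi(r)\ge\psi(a_{k+1}r)$ on $(r_k,r_{k+1}]$. This completes the induction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dom}]
Call a function $\varepsilon\ge0$ \emph{summable} if $\sum_k\varepsilon(r_k)\to0$ as $r_0\to\infty$, uniformly over the sequences with $r_{k+1}\ge r_k/\rho$. A nonincreasing function with $\int^\infty\varepsilon(r)\dd r/r<\infty$ is summable. So is $g(2r)-g(r)$, because $g$ is monotone and bounded and the intervals $[r_k,2r_k]$ have bounded overlap.

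We first construct a summable function $\varepsilon$ and probability measures $\pi_r$ on $\{u\in\U:|u|\le\rho\}$, with $\int|u|^{-1}\pi_r(\mathrm du)\le d$, such that for $|\theta|=r$ large and all $z\in\C$,
\begin{equation}\label{eq:step}
F_\theta(z)\ge\int F_{u\theta}(z)\,\pi_r(\mathrm du)-\varepsilon(r)(1+|z|^\gamma).
\end{equation}
It is essential that $\pi_r$ does not depend on $z$. In what follows, terms with a zero weight are omitted.

In case (A), let $p=\psi(r)$. Let $\E_r$ be the expectation under the density $e^{p(S(\gamma_p)-1)}$, and put $\zeta=\E_rS(\gamma_p)-1$. Then $p\zeta$ is a relative entropy, so $\zeta\ge0$. By Jensen's inequality, \eqref{eq:lip} and the definition of $\gamma_{2p}$,
\[
e^{p\zeta}\le\E e^{2p(S(\gamma_p)-1)}\le e^{2pd(\gamma_{2p}-\gamma_p)} .
\]
Since $\psi(2r)\ge2p$, this gives $\zeta\le2d\,(g(2r)-g(r))$. Jensen's inequality under $\E_r$, applied to~\eqref{eq:func}, yields
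\[
f(\theta z)\ge\E_r\sum_if(T_i\theta z)-p\zeta-(d+1)r|z| .
\]
By~\eqref{eq:psi}, $f(T_i\theta z)\ge p\,|T_i|^{\gamma_p}F_{T_i\theta}(z)\ge0$. Thus~\eqref{eq:step} holds with
\[
\pi_r(\cdot)=\frac1{1+\zeta}\E_r\sum_i|T_i|^{\gamma_p}\1_{\{T_i\in\,\cdot\}},\qquad\varepsilon(r)=C\big(g(2r)-g(r)+r^{1-g(1)}\big).
\]

In case (B), we restrict the expectation in~\eqref{eq:func} to $\{\max_i|T_i-t_i|\le\delta(r)\}$, which has probability at least $e^{-r}$. By convexity and Lemma~\ref{lem:bounds}, $f$ is $Cs^{\gamma-1}$-Lipschitz on the disc of radius $s\ge1$. Hence
\[
f(\theta z)\ge\sum_if(t_i\theta z)-C\delta(r)r^\gamma(1+|z|^\gamma)-r-(d+1)r|z| .
\]
This is~\eqref{eq:step}, with $\pi_r(\cdot)=\sum_i|t_i|^\gamma\1_{\{t_i\in\,\cdot\}}$ and $\varepsilon(r)=C(\delta(r)+r^{1-\gamma})$.

Now let the sequences $(\theta_j)$ and $(\theta_j')$ give the profiles $h_1$ and $h_2$. Passing to a subsequence of the first, we may assume $|\theta_j|>|\theta_j'|$. Consider the Markov chain started from $\Theta_0=\theta_j$, in which $\Theta_{k+1}/\Theta_k$ has conditional law $\pi_{|\Theta_k|}$. We stop it at the first time $\tau$ such that $|\Theta_\tau|\le|\theta'_j|$, and we set $U_j=\Theta_\tau/\theta_j'\in\U$. Each step multiplies the modulus by at most $\rho$, so $\tau$ is bounded. Iterating~\eqref{eq:step} and using the summability of $\varepsilon$, we get, for each $z$,
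\[
F_{\theta_j}(z)\ge\E F_{U_j\theta_j'}(z)-o(1),\qquad j\to\infty .
\]
By Markov's inequality at each step,
\[
\p(|U_j|<x)\le\E\sum_{k<\tau}\frac{dx\,|\theta_j'|}{|\Theta_k|}\le\frac{dx}{1-\rho} .
\]
So the $U_j$ are tight in $\U$. Let $U$ be a limit in law along a subsequence. Since the functions $F_\theta$ are nonnegative, \eqref{eq:shift} and Fatou's lemma give~\eqref{eq:dom}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:harris}]
The profiles are uniformly bounded, and so is $\E\log(1/|U|)$ in Lemma~\ref{lem:dom}. Integrating~\eqref{eq:dom} over an annulus, and then exchanging $h_1$ and $h_2$, we obtain
\begin{equation}\label{eq:means}
\Big|\int_0^A\bar h_1(e^s)\dd s-\int_0^A\bar h_2(e^s)\dd s\Big|\le C,\qquad A>0,\quad h_1,h_2\in\Omega .
\end{equation}

\emph{Every profile $h$ is $G$-invariant.} Let $t$ be any extremal vector. In~\eqref{eq:func} at $\theta_jz$, restrict the expectation to a fixed neighbourhood of $t$, divide by $\psi(|\theta_j|)$ and let $j\to\infty$. Shrinking the neighbourhood, we find
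\[
e(z):=h(z)-\sum_i|t_i|^\gamma h(t_iz)\ge0 .
\]
Take $u\in\U$ with $|u|=e^{-A}$, where $A$ can be arbitrarily large. By~\eqref{eq:means} for $h$ and $h(u\,\cdot)$, the integrals of $\bar h(e^s)$ over $[0,A]$ and over $[-A,0]$ differ by at most $C$. Let $\chi(s)=(1-|s|/A)^+$. For fixed $l>0$, it follows that
\begin{multline*}
\int\chi(s)\big(\bar h(e^s)-\bar h(e^{s-l})\big)\dd s\\
=\frac1A\int_0^l\Big(\int_{-y}^{A-y}\bar h(e^s)\dd s-\int_{-A-y}^{-y}\bar h(e^s)\dd s\Big)\dd y=O(1/A).
\end{multline*}
We take $l=\log(1/|t_i|)$ and sum with the weights $|t_i|^\gamma$, whose sum is $1$. This gives $\int\chi(s)\,\bar e(\exp s)\dd s=O(1/A)$. Letting $A\to\infty$, we see that the continuous nonnegative function $e(\cdot)$ vanishes.

The Choquet-Deny theorem~\cite{CD} states that, on a locally compact abelian group, a bounded continuous function that is harmonic for a probability measure is invariant under the support of this measure. (For the smoothing transform, arguments of this kind are classically used near $\theta=0$, see~\cite{DL}.) Hence $h(t_i\,\cdot)=h$ for each $t_i\neq0$, and $h$ is $G$-invariant.

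\emph{Any two profiles are translates of each other.} Fix $w\in G$ with $|w|<1$. The profiles are continuous functions on the compact group $\C^*/w^{\mathbb Z}$. The Haar mean of a profile $h$ is $\lim_AA^{-1}\int_0^A\bar h(e^s)\dd s$, which by~\eqref{eq:means} does not depend on $h$. So~\eqref{eq:dom} is an equality. In $L^2$ of the Haar measure we then have
\[
\E\|h_2(U\,\cdot)-h_1\|^2=\|h_2\|^2-\|h_1\|^2 .
\]
Thus $\|h_1\|\le\|h_2\|$, and by symmetry the two norms are equal. The left-hand side therefore vanishes, so $h_1=h_2(u\,\cdot)$ for some $u\in\U$.

\emph{Conclusion.} Fix $h\in\Omega$. Recall that $f$ and $\varphi$ differ by $o(\psi(|\theta|))$. In case (B) we have $\U=G$, so $\Omega=\{h\}$ and $F_{w^{-n}}(z)\to|z|^\gamma h(z)$. It suffices to write $\theta=w^{-n}z$ with $|w|\le|z|\le1$.

In case (A), there are $u_n\in\C^*$ such that $F_{2^n}(z)-|z|^\gamma h(u_nz)\to0$ locally uniformly. By the identity in~\eqref{eq:shift}, $h(u_{n+1}\,\cdot)-h(2u_n\,\cdot)\to0$ locally uniformly, hence uniformly by periodicity. Let $G'\supset G$ be the group of periods of $h$. The map $u\mapsto h(u\,\cdot)$ is a homeomorphism from the compact group $\C^*/G'$ onto its image, so $u_{n+1}/(2u_n)\to1$ modulo $G'$. Multiplying the $u_n$ successively by elements of $G'$, we may assume that $u_{n+1}/(2u_n)\to1$ in $\C^*$. The function $\omega(r)=2^{-n}u_n$, for $2^n\le r<2^{n+1}$, has the required properties.
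\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ldp}]
Let $X_j=\theta_jW/p_j$. By Lemma~\ref{lem:harris},
\[
\frac1{p_j}\log\E e^{p_j\re(zX_j)}\longrightarrow F(z),\qquad z\in\C .
\]
The limit is finite, so the upper bound is that of the G\"artner-Ellis theorem~\cite[Theorem 2.3.6]{DZ}. We do not know that $F$ is differentiable, so the lower bound needs an argument. Let
\[
I(y)=\lim_{\epsilon\downarrow0}\ \limsup_{j\to\infty}\ -\frac1{p_j}\log\p(|X_j-y|<\epsilon).
\]
This function is lower semicontinuous, with $I\ge F^*$ and $I(0)=0$. We must show that $I\le F^*$. Define the lower semicontinuous function
\[
\tilde I(y)=\sup_{v\in G}|v|^{-\gamma}I(|v|^\gamma y/v)\ge I(y).
\]

Let $t$ be an extremal vector. Since $t$ lies in the support of $T$, the fixed point equation gives $I(\sum_it_ix_i)\le\sum_iI(x_i)$. We choose $x_i=|vt_i|^\gamma y_i/(vt_i)$ if $t_i\ne0$, and $x_i=0$ otherwise. Taking the supremum over $v$, we get
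\[
\tilde I\Big(\sum_{i:t_i\ne0}|t_i|^\gamma y_i\Big)\le\sum_{i:t_i\ne0}|t_i|^\gamma\,\tilde I(y_i).
\]
So $\tilde I$ satisfies the two-point convexity inequality for one coefficient in $(0,1)$. By iteration it does so for a dense set of coefficients. Being lower semicontinuous, $\tilde I$ is convex.

Suppose that $F$ is differentiable at $z$, with differential $w\mapsto\re(wy)$. Under the law tilted by $e^{p_j\re(zX_j)}$, Chernoff's bound shows that $X_j\to y$ in probability. Undoing the tilt gives $I(y)\le\re(zy)-F(z)$. For $v\in G$ we have $F(v\,\cdot)=|v|^\gamma F$, so the same applies at the point $vz$, with $y$ replaced by $|v|^\gamma y/v$. Hence $\tilde I(y)\le\re(zy)-F(z)$, and so $\tilde I^*(z)\ge F(z)$.

Such points $z$ are dense. On the other hand $\tilde I\ge F^*$ gives $\tilde I^*\le F$, so $\tilde I^*$ is finite and continuous. Therefore $\tilde I^*=F$. Since $\tilde I$ is convex and lower semicontinuous, we conclude that $I\le\tilde I=\tilde I^{**}=F^*$.
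\end{proof}

\section{Proofs of Theorem~\ref{thm:univ} and of the corollaries}\label{sec:other}

\begin{proof}[Proof of Theorem~\ref{thm:univ}]
By Lemma~\ref{lem:bounds}, $\psi(r)\le\varphi(r)\le1+\psi(C_0r)$ for $r\ge0$. Given $p\ge1$, choose $r$ with $\psi(C_0r)=p$, that is, $C_0r=p/Q(p)$. Doob's inequality gives
\[
\p\big(\sup\nolimits_nW_n\ge3C_0Q(p)\big)\le e^{\varphi(r)-3p}\le e^{-p}.
\]
Next, let $C_1=(2C_0)^\gamma$, which is bounded in terms of $d$ and $\rho$. Given $p\ge2C_1$, choose $r$ with $\psi(r)=q:=p/C_1\ge2$. Then $\varphi(2r)\le1+p$, and the Paley-Zygmund inequality gives
\[
\p\big(e^{rW}\ge\tfrac12e^{\varphi(r)}\big)\ge\tfrac14e^{2\varphi(r)-\varphi(2r)}\ge e^{-p}.
\]
On this event, $W\ge q/(2r)=Q(q)/2\ge Q(p)/(2C_1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:test}]
We have
\[
\log\frac{p^{1/\gamma'}}{Q(p)}=\int_1^p\Big(\frac1{\gamma_q}-\frac1\gamma\Big)\frac{\mathrm dq}q .
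\]
So $\Psi(x)/x^{\gamma'}$ is nondecreasing, and it is bounded if and only if $\int_1^\infty(\gamma-\gamma_p)\dd p/p<\infty$. By Theorem~\ref{thm:main}, it suffices to show that this is equivalent to $\cI(D)<\infty$, where $D=1-S(\gamma)\in[0,1]$.

Let $\kappa(p)=-p^{-1}\log\E e^{-pD}$. By~\eqref{eq:quantile},
\[
\delta_D(p)-\frac{\log2}p\le\kappa(p)\le\delta_D(\sqrt p)+\frac1{\sqrt p}.
\]
Hence $\kappa(p)\to0$, and $\int_1^\infty\kappa(p)\dd p/p<\infty$ if and only if $\cI(D)<\infty$. Now~\eqref{eq:gammap} and~\eqref{eq:lip} give $\kappa(p)\le d\,(\gamma-\gamma_p)$. Conversely, $S(\gamma_p)\ge bS(\gamma)$ with $b=\rho^{\gamma_p-\gamma}\ge1$. By Jensen's inequality, $e^p\ge\E e^{pbS(\gamma)}\ge e^{pb(1-\kappa(p))}$, so that $(\gamma-\gamma_p)\log(1/\rho)\le-\log(1-\kappa(p))$. Thus $\gamma-\gamma_p$ and $\kappa(p)$ are of the same order.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mary}]
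We have $\E\sum_iV_i^\lambda=m!/((\lambda+1)\cdots(\lambda+m-1))=1$, and $S(2)<1$ a.s. since $2\sigma>1$. Near the centre of the simplex, $|\sum_iT_i|$ is close to $m^{1-\sigma}>1$. So~\eqref{eq:standing} holds. Since $S(1/\sigma)=1$, we have $\gamma=1/\sigma$, and $(v_i^\lambda)_i$ is extremal for each $v$ in the open simplex. The weights are thus extremally nonlattice. Finally, for $t_i=m^{-\lambda}$ and small $\delta$ we have $\p(\max_i|T_i-t_i|\le\delta)\ge\delta^{m-1}/C$. So (B) holds, and we apply~\eqref{eq:mainB}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:haus}]
Once the tail is known, the argument follows the usual lines, as in~\cite{GMW}. Let $W^v$ be the martingale limit of the subtree rooted at $v$, and let $q_n=Q(\log n)$. If $J_v\ne\emptyset$ and $|v|=n$ is large, then $\phi(\diam J_v)$ is of order $L_vq_n$. Theorem~\ref{thm:univ} and the inequality $Q(ap)\le aQ(p)$ for $a\ge1$ provide $b>0$ such that, for large $n$,
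\[
\p(W>bq_n)\le n^{-4},\qquad\p(W\ge q_n/b)\ge n^{-1/2}.
\]

\emph{Lower bound.} Let $\mu$ be the measure on infinite rays that gives mass $L_vW^v$ to the rays through $v$. The rays whose $n$-th vertex satisfies $W^v>bq_n$ have expected mass $\E[W\1_{\{W>bq_n\}}]\le Cn^{-2}$. So on $\{W>0\}$, some nonzero restriction $\mu'$ of $\mu$ gives mass at most $C\phi(\diam J_v)$ to the rays through $v$, for all sufficiently deep $v$.

For small $r$, consider the first nonempty cells $J_v$ of diameter at most $r$ along the rays. They have disjoint interiors and each contains a ball of radius $r/C$, so a set of diameter $r$ meets a bounded number of them. The mass distribution principle, applied to the image of $\mu'$ on $K$, gives $\mathcal H^\phi(K)>0$ on $\{W>0\}$. Finally, $\p(W=0)<1$ is a fixed point of the generating function of the number of nonzero weights. It is therefore the extinction probability $\p(K=\emptyset)$.

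\emph{Upper bound.} Fix a large $n$. Call a vertex \emph{marked} if it has a sibling $w$ with nonzero weight and $W^w\ge q_n/b$. Its parent $u$ then satisfies $W^u\ge r_-^\alpha q_n/b$. We cover $K$ with two families of cells. The first corresponds to the minimal vertices $u$ with $n\le|u|<2n$ and $W^u\ge r_-^\alpha q_n/b$. Since $\sum L_uW^u\le W$, this family contributes at most $CW$ to the sum of the $\phi(\diam J_u)$.

The second corresponds to the vertices $v$ of generation $2n$ whose ancestral line has no marked vertex in generations $n+1,\dots,2n$. By independence, the expected sum of their weights $L_v$ is $(1-\epsilon_n)^n$, where
\[
\epsilon_n=\E\sum_iT_i\1_{\{i\text{ is marked}\}}\ge n^{-1/2}/C .
\]
So the expected contribution of this family tends to $0$. Fatou's lemma gives $\mathcal H^\phi(K)<\infty$ a.s.

The last assertion follows from the proof of Corollary~\ref{cor:test}: the ratio $p^{1/\gamma'}/Q(p)$ has a finite positive limit if $\cI(1-S(\gamma))<\infty$, and tends to infinity otherwise.
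\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:osc}]
Let $d\ge3$ and $\rho=2/d$. Then $d\rho^\gamma=1$, and (B) holds with $t=(\rho,\dots,\rho)$. For $r>0$, Lemma~\ref{lem:harris} gives $\Phi(r)=\lim_nd^{-n}\varphi(\rho^{-n}r)$. As $W\ge0$, we have $\Phi^*(x)=H(x)x^{\gamma'}$ for $x>0$, and $\Phi^*=\infty$ outside $[0,\infty)$. So it is enough to show that $\Phi(r)/r^\gamma$ is not constant.

By~\eqref{eq:func}, $\varphi(r/\rho)\le d\,\varphi(r)$, so $\Phi(r)\le\varphi(r)$. We also have $\varphi_n(r)\le r+4r^2/d$ on $[0,d/4]$, by induction on $n$. Indeed $rT_1+4r^2T_1^2/d\in[0,2\rho r]$, so independence and Hoeffding's lemma give
\[
\varphi_{n+1}(r)\le r+\frac{16r^2}{3d^2}+\frac{2r^2}d\le r+\frac{4r^2}d .
\]
In the other direction, fix $\epsilon\in(0,1/2)$. Require each of the $d^k$ weights of generation $k$ to exceed $\rho(1-\epsilon2^{k-n})$, for $1\le k\le n$. This has probability at least $\exp(-C_\epsilon d^n)$, with $C_\epsilon$ independent of $d$, and it forces $W_n\ge(1-2\epsilon)2^n$. Since $\varphi\ge\varphi_n$, we obtain altogether
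\[
(1-2\epsilon)r-C_\epsilon\le\Phi(r)\le r+4r^2/d,\qquad0<r\le d/4 .
\]
Take $r=d^s$ with $s\in(0,1)$, and recall that $\gamma-1=\log2/\log(d/2)$. Then $\Phi(r)/r^\gamma\to2^{-s}$ as $d\to\infty$, and this limit depends on $s$.
\end{proof}

\end{document}
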